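# A Random-Walk Proof of the Explicit Queue-Length Distributions for the Two-Level Non-Preemptive M/M/$c$ Priority Queue with Equal Service Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuk and Kirszenblat obtained finite sums for the stationary joint and marginal queue-length distributions of the stable M/M/$c$ queue with two non-preemptive priority levels and a common service rate. A short elementary proof of their formulas is given, starting from the model itself. Two flow-balance equations are solved by reflecting a simple random walk, and the sums are then read off as coin-tossing probabilities. Neither the generating function of the queue nor complex analysis is needed. Any number of servers and any mix of the two levels is allowed.

*Key words:* non-preemptive priority; queue-length distribution; random walk; reflection principle

## 1. Introduction

The subject of this note is the stationary law of the numbers of clients waiting in an M/M/$c$ queue with two priority levels. High- and low-priority clients arrive in independent Poisson streams, and all service times are exponential with the same rate $\mu$. A service is never interrupted. A server that becomes free takes a low-priority client only if no high-priority client is waiting.

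We choose the unit of time so that $c\mu=1$, and write the two arrival rates as

$$
r_{\rm hi}=\nu r,\qquad r_{\rm lo}=(1-\nu)r,\qquad 0<r<1,\quad 0\le\nu\le1 .
$$

Thus $r$ is the total traffic intensity and $\nu$ is the high-priority share of the arrivals.

The probability generating function (PGF) for this model goes back to Cohen [3]. Zuk and Kirszenblat [10] took it as given and extracted its coefficients in closed form. They applied Cauchy's formula, changed variable to remove a square root, and evaluated the resulting "R-integrals" by repeated differentiation. Their closed form is the result proved here. In a sequel [11], they obtained other finite sums, involving Legendre polynomials and generalizations of them, by deforming the contour around a pole and a cut. That derivation also starts from Cohen's PGF.

While all servers are busy, the queue lengths move like the numbers in a single-server preemptive system, so work on that system is also relevant. Marks [6] and Miller [7] gave recursions for its state probabilities, and Katehakis et al. [5] compared lumping and path-counting algorithms for its rate matrix. For preemptive systems with class-dependent service rates, Selen and Fralix [8] found finite sums by solving recursions with the help of binomial identities. Closest in spirit to this note is the work of van Vianen et al. [9], who replaced transform inversion by lattice-path counting for the *waiting times* in priority queues.

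Our proof rests on one observation. After a geometric rescaling, the tail sums of the stationary distribution obey the equations of a *transient* M/M/1 queue without priorities. Such equations can be solved by reflection. Each R-integral then turns out to be a multiple of a tail probability of a random walk, and its finite sum is the convolution of a binomial law with a negative binomial law.

The tools are classical. The transient M/M/1 law is given by Bailey [1], and its random-walk derivation is due to Champernowne [2]. The factorization in Section 4.2 is the simplest case of the Wiener–Hopf factorization [4]. Equivalents of our two balance equations appear in [10, (95), (98)], where they are deduced from the solution and used as numerical tests. Here they are the starting point.

Section 2 states the result, and Sections 3 and 4 prove it. Section 5 translates it into the notation of [10] and records two by-products.

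## 2. Queue-Length Distributions

The total number of clients present is the birth–death process of the ordinary M/M/$c$ queue. Hence the system has a unique stationary distribution. Given that all servers are busy, the total number waiting equals $k$ with probability $(1-r)r^k$.

Let $f(n,m)$ be the stationary probability that $n$ low-priority and $m$ high-priority clients are waiting, given that all servers are busy. The unconditional probability is $(1-C)\delta_{n0}\delta_{m0}+Cf(n,m)$, where $C$ is Erlang's delay probability. We work with the tail sums

$$
F(n,m)\equiv\sum_{j\ge m}f(n,j).
$$

These give both the joint distribution and the low-priority marginal:

$$
f(n,m)=F(n,m)-F(n,m+1),\qquad f_{\rm lo}(n)=F(n,0). \tag{1}
$$

Let $z_1\le z_2$ be the roots of $z^2-(1+r)z+\nu r$. This polynomial equals $-r_{\rm lo}$ at both $z=r$ and $z=1$. Therefore $z_1\le r<1\le z_2$, with $z_2>1$ if $\nu<1$. Put

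$$
x\equiv\frac{r}{z_2},\qquad 
\theta\equiv\frac{z_2-\nu}{z_2-z_1},\qquad 
\kappa\equiv\frac{1}{(z_2-z_1)(1-x)},
$$

and let

$$
P^M_k(x)\equiv\sum_{\ell=0}^{k}\binom M\ell x^{M-\ell}(1-x)^\ell .
$$

This is the probability of at most $k$ heads in $M$ tosses of a coin that shows tails with probability $x$. Throughout, $0^0=1$.

**Theorem.** *For every $c\ge1$, $0<r<1$, $0\le\nu\le1$ and $n,m\ge0$,*

$$
F(n,m)=(1-r)\,r^{n-1}\nu^m\,\bigl[r\,h_n(m)-\nu\,h_n(m+2)\bigr], \tag{2}
$$

*where*

$$
h_n(m)\equiv\kappa\,\theta^n\sum_{k=0}^n\binom{2n-k}{n}(1-\theta)^{n-k}P_k^{n+m}(x). \tag{3}
$$

The case $\nu=1$ is immediate. There are no low-priority clients, so $F(n,m)=\delta_{n0}r^m$. Also $z_1=x=r$, $z_2=1$ and $\theta=0$, so $h_n(m)=\delta_{n0}r^m/(1-r)^2$, and (2) holds. In Sections 3 and 4 we assume $\nu<1$.

## 3. Flow Balance

In equilibrium, the probability flow out of a set of states equals the flow into it. For instance, the states with more than $m$ high-priority clients waiting give $f_{\rm hi}(m+1)=r_{\rm hi}f_{\rm hi}(m)$, so the high-priority marginal is $f_{\rm hi}(m)=(1-r_{\rm hi})r_{\rm hi}^m$. To find $F$, we use two other families of sets.

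First take $\{(n,j):j\ge m\}$ with $m\ge1$. It is left by a low-priority arrival, or by a service completion in state $(n,m)$. It is entered by a low-priority arrival, or by a high-priority arrival in state $(n,m-1)$. Thus

$$
r_{\rm lo}F(n,m)+f(n,m)=r_{\rm lo}F(n-1,m)+r_{\rm hi}f(n,m-1).
$$

By (1), this is

$$
(1+r)F(n,m)=r_{\rm hi}F(n,m-1)+F(n,m+1)+r_{\rm lo}F(n-1,m),\qquad m\ge1. \tag{4}
$$

Next take the states with at least $n\ge1$ low-priority clients waiting. This set is left only by a service completion in state $(n,0)$, so $f(n,0)=r_{\rm lo}F(n-1,0)$. That is,

$$
F(n,0)=F(n,1)+r_{\rm lo}F(n-1,0). \tag{5}
$$

Since $f(0,0)=1-r$, both equations hold for all $n\ge0$ if we set

$$
F(-1,m)\equiv\frac{1-r}{r_{\rm lo}}\,\delta_{m0},\qquad m\ge0. \tag{6}
$$

*The system (4)–(6) has only one bounded solution.* Suppose two bounded solutions agree in row $n-1$, and let $e(m)$ be their difference in row $n$. Then $e(0)=e(1)$, and $(1+r)e(m)=r_{\rm hi}e(m-1)+e(m+1)$ for $m\ge1$. Hence

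$$
(1+r)\sup_m|e(m)|\le(1+r_{\rm hi})\sup_m|e(m)| .
$$

As $r_{\rm hi}<r$, we get $e=0$, and uniqueness follows by induction on $n$. It remains to exhibit a bounded solution and evaluate it.

## 4. Random Walk

Consider a walk on the integers, started at $0$, whose independent steps are

$$
+1,\quad -1,\quad 0\qquad\text{with probabilities}\qquad \frac{r}{1+r},\quad\frac{\nu}{1+r},\quad\frac{1-\nu}{1+r}.
$$

Call a zero step a *pause*. Let $X_n$ be the position at the $n$th pause, with $X_0=0$, and put $H_n(m)\equiv\Pr(X_n\ge m)$.

### 4.1. Reflection

Conditioning on the first step gives, for $n\ge1$ and every integer $m$,

$$
(1+r)H_n(m)=rH_n(m-1)+\nu H_n(m+1)+(1-\nu)H_{n-1}(m). \tag{7}
$$

The coefficients do not depend on $m$, so the same recurrence holds for

$$
\Phi_n(m)\equiv rH_n(m)-\nu H_n(m+2).
$$

Reversing the sign of every step pairs the paths having $X_n=-1$ with those having $X_n=1$. If the first path has $k$ up-steps, the two probabilities are $r^k\nu^{k+1}$ and $r^{k+1}\nu^k$, times a common factor. Therefore

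$$
\Phi_n(-1)-\Phi_n(0)=r\Pr(X_n=-1)-\nu\Pr(X_n=1)=0 .
$$

At $m=0$, the recurrence for $\Phi_n$ thus reduces to

$$
\Phi_n(0)=\nu\Phi_n(1)+(1-\nu)\Phi_{n-1}(0). \tag{8}
$$

Now multiply the recurrence for $\Phi_{n+1}(m)$ by $r^n\nu^m$. Since $\nu r=r_{\rm hi}$ and $(1-\nu)r=r_{\rm lo}$, equations (7) and (8) become (4) and (5) for the bounded array $r^n\nu^m\Phi_{n+1}(m)$. Row $n=-1$ of this array is $\delta_{m0}$, because $\Phi_0(m)=r\delta_{m0}$ for $m\ge0$. By (6) and uniqueness,

$$
F(n,m)=\frac{1-r}{r_{\rm lo}}\,r^n\nu^m\,\bigl[rH_{n+1}(m)-\nu H_{n+1}(m+2)\bigr]. \tag{9}
$$

### 4.2. Coin Tossing

Put $y\equiv\nu/z_2$. Summing over the number of steps before the first pause gives, for real $s$ near $1$,

$$
\mathbb E\,s^{X_1}=\frac{1-\nu}{1+r-rs-\nu/s}=\frac{1-x}{1-xs}\cdot\frac{1-y}{1-y/s}.
$$

The second equality holds because $1+r-rs-\nu/s=z_2(1-xs)(1-y/s)$ and both sides equal $1$ at $s=1$. Thus $X_1$ is distributed as a difference of two independent geometric variables.

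Since $X_{n+1}$ is a sum of $n+1$ independent copies of $X_1$, it has the law of $U-V$, where:

- $U$ is the number of tails before the $(n+1)$th head, for a coin showing tails with probability $x$;
- $V$ is independent of the tosses and has PGF $[(1-y)/(1-ys)]^{n+1}$.

For $m\ge0$, the event $U\ge m+V$ says that the first $n+m+V$ tosses contain at most $n$ heads. Let $B$ count the heads in the first $n+m$ tosses, and let $W$ count those in the next $V$. Then $B$ and $W$ are independent, and

$$
H_{n+1}(m)=\Pr(B+W\le n).
$$

By definition, $\Pr(B\le k)=P_k^{n+m}(x)$. Since $xy=z_1/z_2$, we have $\theta=(1-y)/(1-xy)$, and so

$$
\mathbb E\,s^W=\left[\frac{1-y}{1-y\,(x+(1-x)s)}\right]^{n+1}=\left[\frac{\theta}{1-(1-\theta)s}\right]^{n+1}.
$$

Hence $W$ is negative binomial. Summing over its values $W=n-k$, we obtain

$$
H_{n+1}(m)=\sum_{k=0}^n\binom{2n-k}{n}\theta^{n+1}(1-\theta)^{n-k}\,P_k^{n+m}(x). \tag{10}
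$$

Finally, $(1-x)(z_2-\nu)=z_1+z_2-r-\nu=1-\nu$, so $\theta=(1-\nu)\kappa$. Equation (10) therefore says that $H_{n+1}(m)=(1-\nu)h_n(m)$, and (9) is (2). This proves the theorem. $\square$

## 5. Consequences

### 5.1. R-Integrals

We check that (1)–(3) are exactly the formulas of [10]. Let $0<\nu\le1$, so that $x=z_1/\nu$, and write $D\equiv z_2-z_1$. The endpoint $\nu=0$, which the theorem covers directly, is treated in [10] as a limit.

The integral $R^M_{n+1}$ of [10, (43)] is the residue at $z_1$ of

$$
\frac{z^M}{(z-\nu)\,[(z-z_1)(z-z_2)]^{n+1}} .
$$

Put $z=z_1+t$. The scaled integral $\hat R^M_{n+1}\equiv(-r_{\rm lo})^nR^M_{n+1}$ is then $r_{\rm lo}^n$ times the coefficient of $t^n$ in

$$
\frac{(z_1+t)^M}{\nu-z_1-t}\cdot\frac1{(D-t)^{n+1}} .
$$

The coefficient of $t^k$ in the first factor is $\nu^{M-k-1}(1-x)^{-k-1}P^M_k(x)$. That of $t^{n-k}$ in the second is $\binom{2n-k}{n}D^{k-2n-1}$. Hence

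$$
\hat R^M_{n+1}=\kappa\left(\frac{r_{\rm lo}}{D^2}\right)^n\sum_{k=0}^n\binom{2n-k}{n}\left(\frac{D}{1-x}\right)^k\nu^{M-k-1}P_k^M(x),
$$

which is the series [10, (66)].

From $1-\theta=(\nu-z_1)/D$ and $(z_2-\nu)(\nu-z_1)=\nu(1-\nu)$, we have

$$
\frac{D}{1-x}=\frac{\nu}{1-\theta},\qquad \frac{r_{\rm lo}}{D^2}=\frac{r\,\theta(1-\theta)}{\nu}.
$$

Thus $\hat R^{n+m}_{n+1}=r^n\nu^{m-1}h_n(m)$, term by term, and (2) reads

$$
F(n,m)=\frac{1-r}{r}\left(z_1z_2\,\hat R^{n+m}_{n+1}-\hat R^{n+m+2}_{n+1}\right). \tag{11}
$$

Setting $m=0$ gives the marginal formula [10, (49)]. Differencing in $m$, as in (1), gives the joint formula [10, (48)].

### 5.2. Transient Queue

The following identity explains the choice of $\Phi_n$. Let $\nu<1$, and take an initially empty M/M/1 queue with arrival rate $\nu$ and service rate $r$. It need not be stable. Let $\psi_n$ be the law of its number of clients at the $n$th point of an independent Poisson process of rate $1-\nu$, with $\psi_0(m)=\delta_{m0}$.

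Integrating the forward equations against the exponential density of the gap between two such points gives, for $n\ge1$,

$$
\begin{aligned}
(1+r)\psi_n(m)&=\nu\psi_n(m-1)+r\psi_n(m+1)+(1-\nu)\psi_{n-1}(m),\qquad m\ge1,\\
\psi_n(0)&=r\psi_n(1)+(1-\nu)\psi_{n-1}(0).
\end{aligned}
$$

These are (4) and (5) for the array $r^{n+m}\psi_{n+1}(m)$. Uniqueness yields

$$
F(n,m)=\frac{1-r}{1-\nu}\,r^{n+m}\,\psi_{n+1}(m). \tag{12}
$$

So (9) is the classical transient solution [1, 2], observed at an Erlang time.

### 5.3. Large Queue Lengths

For $\nu<1$, the mean of $X_1$ is $(r-\nu)/(1-\nu)$. By the law of large numbers, $H_n(0)$ and $H_n(2)$ both tend to $1$ if $\nu<r$, and to $0$ if $\nu>r$. If $\nu=r$, both tend to $1/2$ by the central limit theorem. Hence (9) gives

$$
\lim_{n\to\infty}r^{-n}f_{\rm lo}(n)=\frac{1-r}{r_{\rm lo}}\,\max(r-\nu,0).
$$

The threshold $r_{\rm hi}=r^2$, at which a pole disappears in [10, 11], is therefore the point where the drift of the walk changes sign. The finer asymptotics for $\nu\ge r$, announced in [10] and derived in [11], are not treated here.

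## 6. Numerical Check

The formulas can be checked by hand at $r=3/4$, $\nu=1/2$. Here $z_1=1/4$, $z_2=3/2$, $x=1/2$, $\theta=4/5$ and $\kappa=8/5$. Equations (2) and (3) give

$$
F(0,m)=\frac{4^{-m}}{3},\qquad F(1,m)=\frac{(m+2)\,4^{-m}}{10},\qquad F(2,0)=\frac{33}{250},\qquad F(2,1)=\frac{57}{1000}.
$$

By (1), $f(0,0)=1/4$, and

$$
f(1,0)+f(0,1)=\frac18+\frac1{16}=\frac3{16},\qquad 
f(2,0)+f(1,1)+f(0,2)=\frac3{40}+\frac1{20}+\frac1{64}=\frac9{64}.
$$

These are the required values $(1-r)r^k$ for a total of $k=0,1,2$ waiting clients.

## 7. Conclusions

For two priority levels with equal service rates, the closed-form queue-length distributions follow from flow balance, one reflection and a count of heads. The argument also explains the terms of the finite sum. The polynomials $P^M_k$ are binomial distribution functions, and the coefficients $\binom{2n-k}{n}$ come from a negative binomial law. No claim is made for unequal service rates or for the joint law of more than two levels.

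## Appendix. Generating Function

Cohen's PGF and the recurrences of [10, Section 3] were not used above, but they also follow from (4)–(6). Let $\nu<1$ and $0\le p<1$, and put $G_m\equiv\sum_{n\ge0}p^nF(n,m)$. By (4), the sequence $G_m$ obeys a linear recurrence with characteristic polynomial

$$
\lambda^2-(1+r-r_{\rm lo}p)\lambda+r_{\rm hi}. \tag{13}
$$

This polynomial is negative at $\lambda=1$, so its roots satisfy $0\le\lambda_1<1<\lambda_2$. As $G_m$ is bounded, $G_m=G_0\lambda_1^m$.

Equations (5) and (6) give $(1-\lambda_1-r_{\rm lo}p)G_0=1-r$, and the bracket equals $\lambda_2-r$. Hence

$$
\sum_{n\ge0}p^nf(n,m)=G_m-G_{m+1}=\frac{1-r}{\lambda_2-r}\,(1-\lambda_1)\lambda_1^m ,
$$

which is Cohen's formula in the form [10, (12)].

Substituting the root $\lambda_2=r+1/g$ into (13) gives

$$
r_{\rm lo}(rp-1)g^2+(r_{\rm lo}p-1+r)g+1=0 .
$$

The quadratic recurrences of [10] result from comparing powers of $p$ in this equation and in the equations stating that $\lambda_1$ and $\lambda_2$ are roots of (13).

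## References

[1] Bailey NTJ (1954) A continuous time treatment of a simple queue using generating functions. *J. Roy. Statist. Soc. Ser. B* 16:288–291.

[2] Champernowne DG (1956) An elementary method of solution of the queueing problem with a single server and constant parameters. *J. Roy. Statist. Soc. Ser. B* 18:125–128.

[3] Cohen JW (1956) Certain delay problems for a full availability trunk group loaded by two traffic sources. *Communication News* 16:105–113.

[4] Feller W (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, New York), Chapters XII and XVIII.

[5] Katehakis MN, Smit LC, Spieksma FM (2015) A comparative analysis of the successive lumping and the lattice path counting algorithms. arXiv:1507.05301.

[6] Marks BI (1973) State probabilities of M/M/1 priority queues. *Oper. Res.* 21(4):974–987.

[7] Miller DR (1981) Computation of steady-state probabilities for M/M/1 priority queues. *Oper. Res.* 29(5):945–958.

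[8] Selen J, Fralix B (2016) Time-dependent analysis of an M/M/$c$ preemptive priority system with two priority classes. arXiv:1607.08722.

[9] van Vianen LA, Gabor AF, van Ommeren JK (2016) Waiting times in classical priority queues via elementary lattice path counting. *Queueing Systems* 84:295–307.

[10] Zuk J, Kirszenblat D (2023) Explicit results for the distributions of queue lengths for a non-preemptive two-level priority queue. arXiv:2309.09428.

[11] Zuk J, Kirszenblat D (2023) Analytic approach to the non-preemptive Markovian priority queue. arXiv:2312.03992.
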